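\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\nub}{\overline{\nu}}
\newcommand{\Pb}{\widetilde{P}_\beta}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Trading under PoS: an elementary proof]{Optimal Trading of Stakes \\ -- an Elementary Proof of the Tang--Yao Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Tang and Yao that characterizes optimal trading in a Proof-of-Stake blockchain by a Hamilton-Jacobi-Bellman (HJB) equation. The hypotheses are theirs: strategies are deterministic, the discount rate is at least the interest rate, and the discounted mean price is Lipschitz. A change of variables turns strategies into $1$-Lipschitz paths in a rectangle. Uniqueness then follows by inserting two explicit functions into the definition of a viscosity solution, with no doubling of variables and no comparison theorem. The boundary condition is read in the viscosity sense. We also construct the feedback strategy, which is optimal whenever the solution equals the boundary data at the exit point. An example with linear utilities shows that these last two qualifications cannot be dropped.
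\end{abstract}

\maketitle

\textit{Key words}: Proof of Stake, consumption-investment, exit time, HJB equation, viscosity solution, feedback control.

\section{Introduction}

In a Proof-of-Stake (PoS) blockchain, new coins go to participants at random, in proportion to the stakes they hold. The share of a participant who never trades is therefore constant on average \cite{RS21}. A participant who does trade must weigh the benefit of holding more stakes against the consumption given up to buy them.

Tang and Yao \cite{TY23} cast this choice as a control problem with a bounded trading rate, which stops when the participant holds no stakes or all of them. Their main result \cite[Theorem 3.4]{TY23}, restated in the survey \cite[Theorem 4.2]{Tang23}, has two parts. The value is given by the unique viscosity solution of an HJB equation; and it is optimal to hold no cash and to trade at a rate that achieves the supremum in that equation. Their proof invokes two general results from \cite[Chapter II]{FS06}: the viscosity property of value functions (Section 7), and a uniqueness theorem obtained by doubling the variables (Corollary 9.1). The latter concerns solutions that take the boundary data continuously. This property is not verified in \cite{TY23}, and the feedback assertion is left to the reader. Exit problems in which the data are not taken continuously belong to the theory of Soner \cite{So86}, Barles and Perthame \cite{BP88}, and Ishii \cite{Is89}.

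The purpose of this paper is to prove the theorem, under the same hypotheses, without any of this theory (Theorem \ref{thm:main}). The proof has three steps.
\begin{itemize}
\item[--] In suitable coordinates a strategy is a $1$-Lipschitz path in a rectangle. Clipping such a path gives another one, and this shows that the value function is Lipschitz (Lemma \ref{lem:paths}). It solves the equation by concatenation of paths (Lemma \ref{lem:exist}).
\item[--] Any solution is at most the value, by testing against a moving average of the value. It is at least the value, by testing against a parabola that slides along a path (Lemma \ref{lem:unique}). Both tests work up to the boundary, which needs no separate treatment.
\item[--] Differentiating the value along a path identifies all optimal strategies.
\end{itemize}
The only tools are the Arzel\`a--Ascoli theorem and the calculus of Lipschitz functions of one variable.

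The statement in \cite{TY23} does not specify the sense of the boundary condition, and this matters. There are linear utilities for which no continuous solution takes the data pointwise, and no optimal strategy exists (Proposition \ref{prop:example}). So under the pointwise reading the theorem is false in general. We use the viscosity sense, in which the characterization of the value always holds, and we give the exact condition at the exit point under which the feedback is optimal. Whenever a continuous solution with pointwise data exists, it is our solution and the exit condition is automatic, so every assertion of \cite[Theorem 3.4]{TY23} is recovered.

The individual devices are known; our contribution is to combine them into a short and complete proof for this model. The coordinates are suggested by the characteristics computed in \cite[Section 3.1]{TY23}. Letting paths continue after they touch the boundary is an idea from \cite{BP88, Is89}. Smoothing a value function into a classical supersolution appears in \cite{FV89, Kr00}, and comparison with smooth functions replaces the doubling of variables in, e.g., \cite{CGRR21, Qiu26}. Monotonicity of viscosity supersolutions along trajectories is classical; see \cite{BCD97}. Optimal feedbacks are described by directional derivatives in \cite{Be89, Fr89}, and our way of choosing among optimal paths is Krylov's selection method, as presented in \cite{CK17}.

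\medskip

Section \ref{sc2} recalls the model and fixes the notion of solution. Section \ref{sc3} contains the whole proof. The example is in Section \ref{sc4}, the risk-control problem is treated in Section \ref{sc5}, and Section \ref{sc6} concludes.

\section{Model Formulation}
\label{sc2}

We use the following conventions.
\begin{itemize}
\item[--] $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x^+=x\vee 0$.
\item[--] To \emph{clip} a function $\gamma$ to $[m_1,m_2]$ is to replace it by $(\gamma\vee m_1)\wedge m_2$. If $\gamma,m_1,m_2$ are $1$-Lipschitz functions, so is the result.
\item[--] $C$ is a constant that depends only on the model and may change from line to line.
\end{itemize}

The model is that of \cite{TY23}. Fix a horizon $T$, an interest rate $r$, a discount rate $\beta$ and a trading capacity $\nub$, all positive. At time $t$ there are $N(t)$ stakes, with unit price $P(t)$, where $P$ is a nonnegative measurable process with finite mean. Write $\Pb(t):=e^{-\beta t}\,\mathbb{E}P(t)$.

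A strategy is a pair of deterministic functions: a measurable trading rate $\nu$ with $|\nu|\le\nub$, and a cash holding $b\ge0$, right-continuous and of bounded variation, with $b(0)=0$. The participant's stakes $X$ and cumulative consumption $c$ obey
\begin{gather}
X'(t)=\nu(t)+\frac{N'(t)}{N(t)}X(t)\quad\text{a.e.},\qquad X(0)=x\in[0,N(0)], \label{eq:X}\\
dc(t)=rb(t)\,dt-db(t)-P(t)\nu(t)\,dt, \notag
\end{gather}
subject to $0\le X\le N$, up to the time $\cT:=\inf\{t>0: X(t)\in\{0,N(t)\}\}\wedge T$. The value is $U(x):=\sup_{\nu,b}J(\nu,b)$, where
\[
J(\nu,b):=\mathbb{E}\left\{\int_0^{\cT}e^{-\beta t}\big[dc(t)+\ell(X(t))\,dt\big]+e^{-\beta\cT}\big[b(\cT)+h(X(\cT))\big]\right\}.
\]
The hypotheses of \cite[Theorem 3.4]{TY23} are in force throughout:

\begin{assump}
\label{assump}
$N\in\cC^2([0,T])$ is positive and increasing; the utilities $\ell,h\in\cC^1(\mathbb{R}_+)$ are nonnegative and increasing; $r\le\beta$; and $\Pb$ is Lipschitz on $[0,T]$.
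\end{assump}

Let $Q:=\{(t,x):0\le t<T,\ 0<x<N(t)\}$ and $\partial^*Q:=\overline{Q}\setminus Q$. The HJB equation is
\begin{equation}
\label{eq:HJB}
\begin{cases}
\cH[v]:=\partial_tv+e^{-\beta t}\ell(x)+\dfrac{xN'(t)}{N(t)}\partial_xv+\sup\limits_{|\nu|\le\nub}\big\{\nu(\partial_xv-\Pb(t))\big\}=0&\text{in }Q,\\[6pt]
v(t,x)=e^{-\beta t}h(x)&\text{on }\partial^*Q.
\end{cases}
\end{equation}

\begin{definition}
\label{def:visc}
A continuous $v:\overline{Q}\to\mathbb{R}$ is a \emph{viscosity solution} of \eqref{eq:HJB} if the following holds for each $z=(t,x)\in\overline{Q}$ and each $\phi$ that is $\cC^1$ near $z$. Extrema are relative to $\overline{Q}$.
\begin{itemize}
\item[(a)] If $v-\phi$ has a local maximum at $z$ and $\cH[\phi](z)<0$, then $z\in\partial^*Q$ and $v(z)\le e^{-\beta t}h(x)$.
\item[(b)] If $v-\phi$ has a local minimum at $z$ and $\cH[\phi](z)>0$, then $z\in\partial^*Q$ and $v(z)\ge e^{-\beta t}h(x)$.
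\end{itemize}
\end{definition}

This is the standard notion \cite{BP88, Is89}. It includes every continuous function on $\overline{Q}$ that is a viscosity solution in $Q$ and takes the data pointwise. Some authors impose nothing at $t=0$; our uniqueness proof does not test there.

Since $v$ may have kinks, we also need to say what it means to achieve the supremum. For Lipschitz $v$ and $(t,x)\in Q$, let
\[
D_\nu v(t,x):=\limsup_{\delta\downarrow0}\frac1\delta\Big[v\Big(t+\delta,\ x+\delta\nu+\delta\frac{xN'(t)}{N(t)}\Big)-v(t,x)\Big].
\]
We say that $\nu$ \emph{achieves the supremum} at $(t,x)$ if it maximizes $D_\nu v(t,x)-\nu\Pb(t)$ over $[-\nub,\nub]$. Where $v$ is differentiable, this says exactly that $\nu$ maximizes $\nu(\partial_xv-\Pb(t))$.

\section{The Consumption-Investment Problem}
\label{sc3}

As in \cite{TY23}, Fubini's theorem and an integration by parts in $b$ give
\begin{equation}
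\label{eq:split}
J(\nu,b)=(r-\beta)\int_0^{\cT}e^{-\beta t}b\,dt+\int_0^{\cT}\big[e^{-\beta t}\ell(X)-\Pb\,\nu\big]dt+e^{-\beta\cT}h(X(\cT))\le J(\nu,0).
\end{equation}
So we may take $b=0$. Now measure holdings as a share, and time by the share that can be traded:
\[
y:=\frac{x}{N(t)},\qquad s:=\nub\int_0^t\frac{dt'}{N(t')}.
\]
This $\cC^1$ diffeomorphism takes $\overline{Q}$ to a rectangle $R:=[0,S]\times[0,1]$, and $\partial^*Q$ to the union $\Gamma$ of the three sides $y=0$, $y=1$ and $s=S$. Equation \eqref{eq:X} becomes $dy/ds=\nu/\nub\in[-1,1]$. Put
\begin{gather*}
f(s,y):=\frac{N(t)}{\nub}e^{-\beta t}\ell(x),\qquad p(s):=N(t)\Pb(t),\qquad G(s,y):=e^{-\beta t}h(x),\\
L(s,y,a):=f(s,y)-p(s)a .
\end{gather*}
The functions $f,p,G$ are Lipschitz, and nothing else about them will be used. If $v(t,x)=u(s,y)$ is $\cC^1$, the chain rule gives $\cH[v]=\frac{\nub}{N(t)}F[u]$, with $F$ as below. Hence \eqref{eq:HJB} is equivalent, in the sense of Definition \ref{def:visc}, to
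\begin{equation}
\label{eq:F}
F[u]:=\max_{|a|\le1}\big\{\partial_su+a\,\partial_yu+L(s,y,a)\big\}=0\ \text{ in }R\setminus\Gamma,\qquad u=G\ \text{ on }\Gamma.
\end{equation}

\subsection{Share paths}

A \emph{path} from $z=(s,y)\in R$ is a $1$-Lipschitz function $\gamma:[s,\tau]\to[0,1]$ with $\gamma(s)=y$ and $(\tau,\gamma(\tau))\in\Gamma$; we allow $\tau=s$. We extend it to $[0,S]$ by its end values. Define
\[
\cJ(\gamma):=\int_s^\tau L(\sigma,\gamma,\gamma')\,d\sigma+G(\tau,\gamma(\tau)),\qquad w(z):=\sup\{\cJ(\gamma):\gamma\text{ is a path from }z\}.
\]
Then $w\ge G$ on $\Gamma$, with equality when $s=S$. A path may touch $\Gamma$ before it ends. Call it \emph{feasible} if $0<\gamma<1$ on $(s,\tau)$. The feasible paths from $(0,x/N(0))$ are exactly the trajectories of the trading problem, and for them $\cJ(\gamma)=J(\nu,0)$.

\begin{lemma}
\label{lem:paths}
{\rm (i)} The paths from $z$ that attain $w(z)$, called optimal, form a nonempty compact subset of $\cC([0,S])$. {\rm (ii)} $w$ is Lipschitz on $R$. {\rm (iii)} $w(z)$ is also the supremum of $\cJ$ over the feasible paths from $z$.
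\end{lemma}

\begin{proof}
Since $\int_s^\tau p\gamma'=[p\gamma]_s^\tau-\int_s^\tau p'\gamma$, any two paths $\gamma$ on $[s,\tau]$ and $\tilde\gamma$ on $[\tilde s,\tilde\tau]$ satisfy
\begin{equation}
\label{eq:cont}
|\cJ(\gamma)-\cJ(\tilde\gamma)|\le C\big(|s-\tilde s|+|\tau-\tilde\tau|+\|\gamma-\tilde\gamma\|_\infty\big).
\end{equation}
The pairs $(\gamma,\tau)$ starting from $z$ form a compact set by the Arzel\`a--Ascoli theorem, so (i) follows. Now let $\gamma$ be optimal from $z$.

(ii) Given $\tilde z=(\tilde s,\tilde y)\in R$, put $d:=|s-\tilde s|+|y-\tilde y|$, and let $\tilde\gamma(\sigma)$ be $\gamma(\sigma)$ clipped to $[\tilde y-(\sigma-\tilde s)^+,\ \tilde y+(\sigma-\tilde s)^+]$. It lies between $\tilde y$ and $\gamma(\sigma)$, hence in $[0,1]$. We have
\[
|\gamma(\sigma)-\tilde y|\le|y-\tilde y|+\big((\sigma\wedge\tau)-s\big)^+ .
\]
The right side is at most $d+(\sigma-\tilde s)^+$, and at most $\sigma-\tilde s$ when $\sigma\ge\tau+d$. So $\|\gamma-\tilde\gamma\|_\infty\le d$, and $\tilde\gamma=\gamma$ from time $\tau+d$ on. Thus $\tilde\gamma$ is a path from $\tilde z$ with end time $(\tau+d)\wedge S$, and \eqref{eq:cont} gives $w(\tilde z)\ge w(z)-Cd$.

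(iii) For $0<\eps<\frac12$ let $m(\sigma):=(\sigma-s)\wedge\eps$. Clip $\gamma$ to $[m,1-m]$ on $[s,\tau]$, and then move towards $\gamma(\tau)$ at unit speed until $\Gamma$ is reached, which takes time at most $\eps$. This path is feasible, and by \eqref{eq:cont} it earns at least $w(z)-C\eps$.
\end{proof}

Any $1$-Lipschitz $\gamma:[s,\theta]\to[0,1]$ with $\theta\le S$ can be followed by an optimal path, so
\begin{equation}
\label{eq:DP}
w(\theta,\gamma(\theta))-w(s,\gamma(s))+\int_s^\theta L(\sigma,\gamma,\gamma')\,d\sigma\le0.
\end{equation}
Equality holds if $\gamma$ is an initial piece of an optimal path, because the remainder earns at most $w(\theta,\gamma(\theta))$. Applied to straight lines, \eqref{eq:DP} gives, for $z\in R\setminus\Gamma$ and $|a|\le1$,
\begin{equation}
\label{eq:Delta}
\Delta(z,a):=\limsup_{\delta\downarrow0}\frac{w(s+\delta,y+a\delta)-w(s,y)}{\delta}+L(z,a)\le0.
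\end{equation}

\begin{lemma}
\label{lem:exist}
$w$ is a viscosity solution of \eqref{eq:F}.
\end{lemma}

\begin{proof}
Let $w-\phi$ have a local minimum at $z$. If $z\in\Gamma$, then $w(z)\ge G(z)$. Otherwise \eqref{eq:Delta} gives $F[\phi](z)\le0$.

Let $w-\phi$ have a local maximum at $z$, and let $\gamma$ be optimal from $z$. If $\tau=s$, then $z\in\Gamma$ and $w(z)=G(z)$. Otherwise, for $\theta>s$ close to $s$, equality in \eqref{eq:DP} gives
\[
0\le\phi(\theta,\gamma(\theta))-\phi(z)+\int_s^\theta L(\sigma,\gamma,\gamma')\,d\sigma\le\int_s^\theta F[\phi](\sigma,\gamma(\sigma))\,d\sigma .
\]
Hence $F[\phi](z)\ge0$.
\end{proof}

\subsection{Two test functions}

\begin{lemma}
\label{lem:unique}
Every viscosity solution $u$ of \eqref{eq:F} equals $w$.
\end{lemma}

\begin{proof}
Extend $f,p,w$ to bounded Lipschitz functions on the plane, by composing with the nearest-point projection onto $R$. Fix $\eta>0$. By continuity it is enough to prove $u=w$ in the interior of $R$.

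\smallskip
{\bf Step 1}: $u\le w$. For $0<\eps<1$ let
\[
\psi(z):=\frac1S\int_Rw\big((1-\eps)z+\eps\zeta\big)\,d\zeta .
\]
This is the mean of a continuous function over a sliding rectangle, so $\psi$ is $\cC^1$. Also $|\psi-w|\le C\eps$ on $R$. Each map $z\mapsto(1-\eps)z+\eps\zeta$ sends $R$ into $R$, preserves slopes, and moves points by at most $C\eps$. Apply \eqref{eq:DP} to the image of a segment in $R$ from $z$ to $z+\delta(1,a)$, where $|a|\le 1$, and average over $\zeta$:
\[
\psi(z+\delta(1,a))-\psi(z)+(1-\eps)\delta L(z,a)\le C\delta(\eps+\delta).
\]
Dividing by $\delta\downarrow0$ gives $F[\psi]\le C\eps$ in the interior of $R$, and so on all of $R$. For small $\eps$ the test function
\[
\phi:=\psi+\eta/s
\]
therefore satisfies $F[\phi]\le C\eps-\eta/S^2<0$. As $u-\phi\to-\infty$ when $s\downarrow0$, it attains its maximum over $R\cap\{s>0\}$ at some $\hat z$. By Definition \ref{def:visc}(a), $\hat z\in\Gamma$ and
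\[
u(\hat z)\le G(\hat z)\le w(\hat z)\le\phi(\hat z)+C\eps .
\]
Thus $u\le\phi+C\eps$ on $R\cap\{s>0\}$. Let $\eps\downarrow0$ and then $\eta\downarrow0$.

\smallskip
{\bf Step 2}: $u\ge w$. Let $\gamma$ be a feasible path from an interior point $z_0=(s_0,y_0)$. By Lemma \ref{lem:paths}(iii) it suffices to show $u(z_0)\ge\cJ(\gamma)$. Let $\xi$ equal $\gamma$ on $[0,\tau]$, and continue it beyond $\tau$ with slope $1$ if $\gamma(\tau)=1$, and with slope $-1$ otherwise. The graph of $\xi$ meets $\Gamma$ only at $(\tau,\gamma(\tau))$.

The average $\xi_\eps(s):=\eps^{-1}\int_s^{s+\eps}\xi$ is $\cC^1$, with $|\xi_\eps-\xi|\le\eps$, $|\xi_\eps'|\le1$, and $\xi_\eps'\to\xi'$ a.e. Take the test function
\[
\phi(s,y):=-I_\eps(s)-\frac{(y-\xi_\eps(s))^2}{\eps}-\frac\eta s,\qquad I_\eps(s):=\int_{s_0}^sL(\sigma,\xi_\eps,\xi_\eps')\,d\sigma .
\]
Then $u-\phi$ attains its minimum over $R\cap\{s>0\}$ at some $z_\eps=(s_\eps,y_\eps)$. Comparing with $z_0$,
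\begin{equation}
\label{eq:min}
u(z_\eps)+I_\eps(s_\eps)+\frac{(y_\eps-\xi_\eps(s_\eps))^2}{\eps}\le u(z_0)+\eps+\frac{\eta}{s_0}.
\end{equation}
Since $u$ and $I_\eps$ are bounded uniformly in $\eps$, we get $y_\eps-\xi_\eps(s_\eps)\to0$ as $\eps\downarrow0$. Choose $a=\xi_\eps'(s_\eps)$ in \eqref{eq:F}. The derivatives of the square cancel, and so do the terms in $p$, leaving
\[
F[\phi](z_\eps)\ge f(s_\eps,y_\eps)-f(s_\eps,\xi_\eps(s_\eps))+\eta/S^2>0
\]
for small $\eps$. By Definition \ref{def:visc}(b), $z_\eps\in\Gamma$ and $u(z_\eps)\ge G(z_\eps)$. Every limit point of $z_\eps$ lies both on $\Gamma$ and on the graph of $\xi$, so $z_\eps\to(\tau,\gamma(\tau))$. By bounded convergence, $G(z_\eps)+I_\eps(s_\eps)\to\cJ(\gamma)$. Now \eqref{eq:min} gives $\cJ(\gamma)\le u(z_0)+\eta/s_0$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Main theorem and proof}

\begin{theorem}
\label{thm:main}
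Let Assumption \ref{assump} hold.
\begin{itemize}
\item[(i)] Equation \eqref{eq:HJB} has a unique viscosity solution $v$ in the sense of Definition \ref{def:visc}. It is Lipschitz, and $U(x)=v(0,x)$ for $0\le x\le N(0)$.
\item[(ii)] For every trading rate, $b_*=0$ is an optimal cash holding. A strategy $(\nu,0)$ is optimal if and only if $\nu(t)$ achieves the supremum at $(t,X(t))$ for a.e.\ $t<\cT$, and
\begin{equation}
\label{eq:exit}
v(\cT,X(\cT))=e^{-\beta\cT}h(X(\cT)).
\end{equation}
Condition \eqref{eq:exit} is automatic if $\cT=T$, or if $v$ takes the boundary data pointwise.
\item[(iii)] There is a feedback $\nu_*(t,x)$ that achieves the supremum at every point of $Q$, such that for every $x\in[0,N(0)]$ the equation
\[
X_*'(t)=\nu_*(t,X_*(t))+\frac{N'(t)}{N(t)}X_*(t)\quad\text{a.e.},\qquad X_*(0)=x,
\]
has a Lipschitz solution up to its exit time $\cT_*$. For any such solution that satisfies \eqref{eq:exit}, the strategy $b_*=0$, $\nu_*(t)=\nu_*(t,X_*(t))$ is optimal.
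\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemmas \ref{lem:exist} and \ref{lem:unique}, $v(t,x):=w(s,y)$ is the unique solution. The other claims follow from Lemma \ref{lem:paths} and \eqref{eq:split}.

\smallskip
(ii) The claim about $b_*$ is \eqref{eq:split}. Let $z\in R\setminus\Gamma$, let $\gamma$ be optimal from $z$, and let $a$ be the upper right derivative of $\gamma$ at $s$. Along some sequence $\delta\downarrow0$ we have $\gamma(s+\delta)=y+a\delta+o(\delta)$, and hence $\int_s^{s+\delta}L(\sigma,\gamma,\gamma')\,d\sigma=\delta L(z,a)+o(\delta)$, as $L$ is affine in $a$. Since $w$ is Lipschitz, equality in \eqref{eq:DP} gives $\Delta(z,a)\ge0$. By \eqref{eq:Delta},
\begin{equation}
\label{eq:attain}
\Delta(z,a)=0=\max_{|a'|\le1}\Delta(z,a').
\end{equation}
In the original variables, $D_\nu v-\nu\Pb+e^{-\beta t}\ell=\frac{\nub}{N}\Delta(z,\nu/\nub)$. So $\nu$ achieves the supremum exactly when $\Delta(z,\nu/\nub)=0$.

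Now let $\gamma$ be the feasible path of a strategy $(\nu,0)$. The function $\sigma\mapsto w(\sigma,\gamma(\sigma))$ is Lipschitz. Wherever it and $\gamma$ are both differentiable, its derivative is $(\Delta-L)(\sigma,\gamma,\gamma')$, again because $w$ is Lipschitz. Integrating,
\[
U(x)-J(\nu,0)=\int_0^\tau-\Delta(\sigma,\gamma,\gamma')\,d\sigma+(w-G)(\tau,\gamma(\tau)).
\]
The integrand and the last term are nonnegative, so the strategy is optimal if and only if the first vanishes a.e.\ and the second is zero. The final claim holds because $w=G$ at $s=S$.

\smallskip
(iii) Enumerate the rationals in $[0,S]$ as $q_1,q_2,\dots$. Among the optimal paths from $z\in R\setminus\Gamma$, keep those that maximize $\gamma(q_1)$; among these, those that maximize $\gamma(q_2)$; and so on. By Lemma \ref{lem:paths}(i), exactly one function $\gamma_z$ survives. Let $a_*(z)$ be its upper right derivative at $s$, put $a_*=0$ on $\Gamma$, and set $\nu_*:=\nub a_*$. By \eqref{eq:attain}, $\nu_*$ achieves the supremum throughout $Q$.

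Let $z'=(\sigma,\gamma_z(\sigma))$ be a point that $\gamma_z$ reaches before it meets $\Gamma$. By equality in \eqref{eq:DP}, the optimal paths from $z'$ are exactly the tails of the optimal paths from $z$ that agree with $\gamma_z$ up to time $\sigma$. Within either family the rationals $q_j\le\sigma$ eliminate nothing, so $\gamma_{z'}=\gamma_z$ on $[\sigma,S]$. Hence $\gamma_z'(\sigma)=a_*(\sigma,\gamma_z(\sigma))$ a.e.\ until $\gamma_z$ meets $\Gamma$. For $0<x<N(0)$, the choice $z=(0,x/N(0))$ gives the required solution. For $x\in\{0,N(0)\}$ the constant share is a solution, with $\cT_*=0$. Optimality follows from (ii).
\end{proof}

\section{Linear Utility: the Role of the Boundary}
\label{sc4}

This section is not needed for the proof. It shows why the boundary condition must be read as in Definition \ref{def:visc}, and why \eqref{eq:exit} cannot be omitted.

\begin{proposition}
\label{prop:example}
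Let $T=2$, $N(t)=1+t$, $P\equiv1$, $\nub=1$, $\ell(x)=\beta x$, $h(x)=x$ and $r\le\beta$. Then Assumption \ref{assump} holds, but no continuous function on $\overline{Q}$ solves \eqref{eq:HJB} in $Q$ in the viscosity sense and takes the boundary data pointwise. Moreover, for $0<x<1$ no strategy is optimal.
\end{proposition}

\begin{proof}
Let $Y:=X/N$. By \eqref{eq:X}, $(e^{-\beta t}X)'=e^{-\beta t}(\nu+Y-\beta X)$, so
\[
J(\nu,0)=x+\int_0^{\cT}e^{-\beta t}Y(t)\,dt .
\]
The same formula, with the end time in place of $\cT$, gives the payoff of any path from $(0,x)$. Since $Y'=\nu/(1+t)$, we have $Y(t)\le\overline{Y}(t):=1\wedge(x+\log(1+t))$, and $\overline{Y}$ on $[0,2]$ is itself a path. Hence
\[
U(x)=v(0,x)=x+\int_0^2e^{-\beta t}\,\overline{Y}(t)\,dt .
\]
In particular $v(0,1)>1=h(N(0))$. A solution with pointwise data would equal $v$ by Theorem \ref{thm:main}(i), so none exists. For $0<x<1$, an optimal strategy would need both $\cT=2$ and $Y=\overline{Y}$. This is impossible, because $\overline{Y}$ reaches $1$ at time $e^{1-x}-1<2$.
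\end{proof}

Here the participant wants a share as close to $1$ as possible, but reaching $1$ ends the rewards. The difficulty does not arise under the capacity condition of \cite[Section 4]{TY23}, which forces $\cT=T$.

\section{Extension: Risk Control}
\label{sc5}

In \cite[Section 5]{TY23}, the participant is also penalized for straying from the average holding $N(t)/K$ of the $K$ participants. For a rate $\kappa>0$ and penalties $g,q$, the running reward $e^{-\beta t}\ell(x)$ and the exit reward $e^{-\beta t}h(x)$ become
\begin{equation}
\label{eq:risk}
e^{-\beta t}\ell(x)-e^{-\kappa t}g\Big(x-\frac{N(t)}K\Big)\qquad\text{and}\qquad e^{-\beta t}h(x)-e^{-\kappa t}q\Big(x-\frac{N(t)}K\Big).
\end{equation}
We obtain \cite[Theorem 5.1]{TY23}, with the same reading of the boundary condition and the same exit condition as above.

\begin{corollary}
Let Assumption \ref{assump} hold and let $g,q\in\cC^1(\mathbb{R})$. Then Theorem \ref{thm:main} remains true when the rewards \eqref{eq:risk} are used in $J$, \eqref{eq:HJB}, Definition \ref{def:visc} and \eqref{eq:exit}.
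\end{corollary}

\begin{proof}
The term in $b$ in \eqref{eq:split} is unchanged, and $f,p,G$ are still Lipschitz.
\end{proof}

\section{Conclusion}
\label{sc6}

In terms of the participant's share, trading under the PoS protocol is an optimization over $1$-Lipschitz paths. This class is preserved by clipping, rescaling and averaging, and these three operations replace the general theory of viscosity solutions in the proof of the Tang--Yao theorem. The argument relies on the bound on the trading rate. It does not cover models such as \cite{Tang26}, where that bound is replaced by a transaction cost.

\end{document}
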